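# On the Maximum Mutual Information of Arbitrary Feedforward Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the maximum mutual information between the input and the noisy output of a feedforward network with $m$ hidden units and total squared weight norm $F$. The wiring, the depth and the 1-Lipschitz activations are arbitrary. For Gaussian data we obtain an exact formula: hidden weights of squared norm $a$ multiply the top eigenvalue in the single layer water-filling formula by $(1+a/m)^m$, and no nonlinear network does better. For any data with finite Fisher information in one direction, we reduce the problem to that of a single linear layer, up to a sharp additive constant independent of $m$, $F$ and the dimension. For all data with finite variance, nonlinearity gains at most a square-root term and a logarithm. We also treat narrow representations and residual networks. At large $F$, a unit of squared weight norm buys $1/2$ nat with skip connections and $1/(2e)$ nat without them.

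## 1 Introduction

The mutual information $I(X;Z)$ between an input and its representation is a measure of complexity that depends on the data. Foggo and Yu [1] proposed its supremum over the weights, the maximum mutual information (MMI), as a measure of complexity for an architecture. They computed it for one layer with Gaussian input and a Frobenius norm constraint. Their multilayer argument places that constraint on the product of the weight matrices, and they left skip layers and pooling to future work.

In this paper we constrain the quantity that weight decay controls, the sum of the squares of all weights. We allow every feedforward wiring and every data distribution with finite variance. The difficulty is that hidden units can spread one input direction over many nonlinear features, so estimates based on the output covariance or on the Lipschitz constant are far from sharp. We show that a hidden unit with incoming weights $w$ is worth at most $\frac12\log(1+\|w\|^2)$ nats, whatever it computes and wherever it sits. We then prove matching lower bounds with linear networks.

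Information maximization by a linear layer goes back to Linsker [2]. For deep networks, mutual information has been computed in random weight models [3], estimated in noisy networks [4], and used one weight matrix at a time to score architectures [5]. Achille and Soatto [6] bound it for a layer with noisy weights, and pass to deep networks by data processing. Minimum weight norms are known for several *linear* architectures [7], including residual ones [8]. Our upper bounds start from a theorem of Aishwarya and Li [9], which covers maps that expand no distance. We know of no earlier determination of the MMI of nonlinear networks with hidden units under a total weight budget.

## 2 Notation, Background, and Motivation

One use of the MMI comes from [10], where the label information lost by learning from a finite sample is bounded in terms of $I(X;Z)$. A bound on the MMI makes such estimates available before training.

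Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The input $X\in\mathbb R^{N_0}$ has a finite second moment. The noise level $\sigma>0$ is fixed, and $\eta$ denotes an independent standard Gaussian vector. The letter $S$ always denotes a positive semidefinite matrix.

A **network with $m$ hidden units** is given by
$$V_0=X,\qquad V_j=\big(V_{j-1},\,g_j(W_jV_{j-1})\big)\quad(1\le j\le m),\qquad Z=\phi(WV_m)+\sigma\eta .$$
The matrices $W_j$ and $W$ may have any number of rows. Each $g_j$ is a real-valued 1-Lipschitz function, and $\phi$ is a 1-Lipschitz map. Biases are absorbed into these functions and are free, as in [1]. The **cost** of the network is
$$\|\theta\|^2=\sum_{j=1}^m\|W_j\|^2+\|W\|^2,$$
and the sum over $j$ is its **hidden cost**.

Every directed acyclic wiring fits this description once its units are ordered. The units may be relu or tanh neurons, maxout units, or max or $\ell_2$ pools of weighted inputs.

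We write $\mathrm{MMI}_m(F)$ for the supremum of $I(X;Z)$ over these networks with $\|\theta\|^2\le F$. We write $\mathrm{MMI}^{\rm lin}_m(F)$ for the supremum over networks of ordinary neurons with identity activations. The value $m=\infty$ means the supremum over $m$. Put
$$G_m(a)=(1+a/m)^m,\qquad G_\infty(a)=e^a .$$
The function $\log G_m$ is increasing and 1-Lipschitz on $[0,\infty)$.

For square-integrable random vectors $P$ and $V$, let
$$C(P)=I(P;P+\sigma\eta),\qquad \mathcal I_V(S)=C(S^{1/2}V).$$
Aishwarya and Li [9, Theorem 1.7] proved that $h(T(P)+\sigma\eta)\le h(P+\sigma\eta)$ for every 1-Lipschitz $T:\mathbb R^n\to\mathbb R^n$. This justifies the relu entropy comparison that is argued informally in [1]. We use it in the following form.

**Lemma 1.** *If $f_1(V)$ and $f_2(V)$ are square integrable and $\|f_1(v)-f_1(v')\|\le\|f_2(v)-f_2(v')\|$ for all $v,v'$, then $C(f_1(V))\le C(f_2(V))$.*

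Lemmas are proved in the appendix. It follows that $C(MV)=\mathcal I_V(M^TM)$, that $\mathcal I_V$ is increasing, and that $\phi$ can be dropped in upper bounds. In particular,
$$\mathrm{MMI}_0(F)=\sup_{\operatorname{Tr}S\le F}\mathcal I_X(S).$$
For Gaussian data with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_{N_0}>0$, this is the water-filling value computed in [1]:
$$M(F;\lambda_1,\dots,\lambda_{N_0})=\max_{s_i\ge0,\ \sum s_i\le F}\ \frac12\sum_i\log\Big(1+\frac{\lambda_is_i}{\sigma^2}\Big)=\frac K2\log\frac{F+\sigma^2\sum_{i\le K}\lambda_i^{-1}}{\sigma^2K}+\frac12\sum_{i\le K}\log\lambda_i . \tag{1}$$
Here $K$ is the largest index with $F\ge\sigma^2\big(K/\lambda_K-\sum_{i\le K}\lambda_i^{-1}\big)$.

All our lower bounds also hold for relu networks, by the large bias argument of [1]. Replace each identity activation by $x\mapsto\mathrm{relu}(x+b)-b$ and let $b\to\infty$. The outputs converge pointwise, and mutual information is lower semicontinuous.

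## 3 The Value of a Hidden Unit

The main idea is as follows. We can rotate the outputs so that only one of them reads the last hidden unit. We then shrink that output by the factor $(1+\|w\|^2)^{-1/2}$. Because it is a single real number, this loses at most $\frac12\log(1+\|w\|^2)$ nats. The shrunken output is a contraction of a *linear* readout of the earlier units, and that readout costs no more than the original output did. The last unit has now been removed, and we repeat.

Removing layers one at a time is familiar from Rademacher bounds [11], and quadratic bounds on activations are familiar from Lipschitz certification [12]. The reduction to a single output is what makes the procedure sharp for information. We isolate the property it needs.

**Definition 1.** A map $T:\mathbb R^n\to\mathbb R^{n'}$ is a **step of gain $\gamma\ge1$** if there are a vector $q\in\mathbb R^{n'}$ and positive semidefinite matrices $Q_z$, for $z\in\mathbb R^{n'}$, such that

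- $\big(z\cdot(T(v)-T(v'))\big)^2\le(v-v')^TQ_z(v-v')$ for all $v,v'$;
- $\operatorname{Tr}Q_z\le\gamma\|z\|^2$ for all $z$;
- $\operatorname{Tr}Q_z\le\|z\|^2$ whenever $z\cdot q=0$.

**Lemma 2.** *If $g$ is real-valued and 1-Lipschitz, then $v\mapsto(v,g(Wv))$ is a step of gain $1+\|W\|^2$.*

**Lemma 3.** *Let $P$ be a square-integrable random vector, and let $y$ be a real random variable of variance at most $v$, possibly dependent on $P$. For $0\le r\le s$,*
$$C(P,\sqrt s\,y)-C(P,\sqrt r\,y)\le\frac12\log\frac{\sigma^2+sv}{\sigma^2+rv}.$$

**Lemma 4.** *Let $T$ be a step of gain $\gamma$, and let $S'$ be positive semidefinite. There are a number $s\in[0,\operatorname{Tr}S']$ and matrices $S(r)$, $0\le r\le s$, depending only on $T$ and $S'$, with*
$$\operatorname{Tr}S(r)\le\operatorname{Tr}S'-s+\gamma r$$
*and the following property. Whenever $\operatorname{Cov}V\preceq\Lambda\,\mathrm{Id}$, we have $\operatorname{Cov}T(V)\preceq\gamma\Lambda\,\mathrm{Id}$ and*
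$$\mathcal I_{T(V)}(S')\le\mathcal I_V(S(r))+\frac12\log\frac{\sigma^2+\gamma\Lambda s}{\sigma^2+\gamma\Lambda r}.$$

For lower bounds we use the hidden units as an amplifier. The analogous construction for residual networks appears in [8].

**Lemma 5.** *Let $z$ be a unit vector and $1\le m<\infty$. With $m$ linear hidden units of total cost $a$, one linear output of cost $s$ can compute $\sqrt{sG_m(a)}\;z\cdot X$.*

## 4 Networks with Arbitrary Skip Connections

### 4.1 The Upper Bound

For $1\le m\le\infty$, define
$$U_m(F)=\sup_{0\le a\le F}\Big\{\mathrm{MMI}_0(F-a)+\frac12\log G_m(a)\Big\}. \tag{2}$$

**Theorem 1.** *Fix a network and let $A=\sum_j\log(1+\|W_j\|^2)$. For each $b\in[0,A]$ there is a matrix $S_b$, not depending on the law of $X$, such that $\operatorname{Tr}S_b\le e^b\|W\|^2$ and*
$$I(X;Z)\le\mathcal I_X(S_b)+\frac{A-b}2 . \tag{3}$$
*In particular, $\mathrm{MMI}_m(F)\le U_m(F)$.*

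*Proof.* By Lemma 1, $I(X;Z)\le\mathcal I_{V_m}(W^TW)$. Choose $\kappa\in[0,1]$ with $b=\kappa A$, and let $\gamma_j=1+\|W_j\|^2$. Apply Lemma 4 to the steps $j=m,\dots,1$, each time with $r=s\gamma_j^{\kappa-1}$. Step $j$ multiplies the trace by at most $\gamma_j^\kappa$ and adds at most $\frac{1-\kappa}2\log\gamma_j$ to the bound. This proves (3).

If the hidden cost is $a$, then $A\le\log G_m(a)$ by the AM–GM inequality, and $\|W\|^2\le F-a$. Taking $b=0$ gives the last claim. ∎

The bound $U_m(F)$ also covers additive hidden noise and unscaled dropout. If $\omega$ denotes this randomness, then $I(X;Z)\le I(X;Z\mid\omega)$, and each value of $\omega$ gives a network of the same cost.

### 4.2 Gaussian Case

For Gaussian data, a more careful choice of $r$ in Lemma 4 gives the exact value.

**Theorem 2.** *Let $X$ be Gaussian with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_{N_0}>0$. For all $F\ge0$ and $1\le m\le\infty$,*
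$$\mathrm{MMI}_m(F)=\mathrm{MMI}_m^{\rm lin}(F)=\max_{0\le a\le F}M\big(F-a;\ G_m(a)\lambda_1,\lambda_2,\dots,\lambda_{N_0}\big). \tag{4}$$
*The right side is an upper bound for every input with the same covariance.*

*Proof.* For $\beta>0$, define
$$\Phi(V)=\sup_S\big\{\mathcal I_V(S)-\beta\operatorname{Tr}S\big\},\qquad \psi(\lambda)=\max_{s\ge0}\Big\{\frac12\log\Big(1+\frac{\lambda s}{\sigma^2}\Big)-\beta s\Big\}.$$
We claim that if $T$ is a step of gain $\gamma$ and $\operatorname{Cov}V\preceq\Lambda\,\mathrm{Id}$, then
$$\Phi(T(V))\le\Phi(V)+\psi(\gamma\Lambda)-\psi(\Lambda). \tag{5}$$
Let $f(s)=\frac12\log(1+\Lambda s/\sigma^2)$, and let $s_*\ge0$ maximize $f(s)-\beta s$. For any $S'$, Lemma 4 gives an $s$ such that, for all $r\in[0,s]$,
$$\mathcal I_{T(V)}(S')-\beta\operatorname{Tr}S'\le\Phi(V)+\big[f(\gamma s)-\beta s\big]-\big[f(\gamma r)-\beta\gamma r\big].$$
If $\gamma s\ge s_*$, take $r=s_*/\gamma$. The first bracket is at most $\psi(\gamma\Lambda)$, and the second equals $\psi(\Lambda)$. If $\gamma s<s_*$, take $r=s$. The difference of the brackets is then
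$$\beta(\gamma-1)s\le\beta(\gamma-1)\frac{s_*}\gamma=\Big[f(s_*)-\beta\frac{s_*}\gamma\Big]-\psi(\Lambda)\le\psi(\gamma\Lambda)-\psi(\Lambda).$$
This proves (5).

By Lemma 4, $\operatorname{Cov}V_j\preceq\lambda_1\gamma_1\cdots\gamma_j\,\mathrm{Id}$, so (5) telescopes. The maximum entropy property of Gaussians and Hadamard's inequality give $\Phi(X)\le\sum_i\psi(\lambda_i)$. With $\Gamma=\prod_j\gamma_j$, we obtain
$$I(X;Z)\le\beta\|W\|^2+\psi(\Gamma\lambda_1)+\sum_{i\ge2}\psi(\lambda_i).$$
By Lagrange duality for the concave problem (1), the infimum of the right side over $\beta$ is $M(\|W\|^2;\Gamma\lambda_1,\lambda_2,\dots)$. If the hidden cost is $a$, then $\Gamma\le G_m(a)$ and $\|W\|^2\le F-a$. This proves the upper bound, using only the covariance of $X$.

For equality, fix $a$, and let $(s_i)$ be the water-filling allocation in (4). Read the $i$th principal component with an output of cost $s_i$, and pass the first component through the amplifier of Lemma 5. This linear network attains the stated value. For $m=\infty$, let $m$ tend to infinity. ∎

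An optimal network therefore spends its whole hidden budget on the first principal component. For a scalar input of variance $\lambda$, (4) becomes
$$\mathrm{MMI}_\infty(F)=\begin{cases}\frac12\log(1+\lambda F/\sigma^2),&F\le1,\\[2pt] \frac12\log(1+\lambda e^{F-1}/\sigma^2),&F\ge1.\end{cases} \tag{6}$$

### 4.3 Finite Fisher Information Case

We now drop the Gaussian assumption. Say that $X$ has score $\rho_u\in L^2$ in the unit direction $u$ if
$$\mathbb E\,\partial_uf(X)=-\mathbb E\,f(X)\rho_u(X)$$
for all smooth Lipschitz $f$. Let $J=\inf_u\mathbb E\rho_u^2$, with $J=\infty$ if no direction has a score. Finiteness of $J$ is a weak requirement. Adding Gaussian noise of variance $\tau^2$ to a single coordinate of any input gives $J\le\tau^{-2}$.

**Lemma 6.** *Let $\varepsilon=\sigma^2\mathbb E\rho_u^2$, let $z\cdot u=1$, and let $t\ge0$. For every $S$,*
$$\mathcal I_X(S+tzz^T)-\mathcal I_X(S)\ge\frac12\log\frac{\varepsilon+u^TSu+t}{\varepsilon+u^TSu}.$$

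Put $c(x)=x$ for $x\le1$ and $c(x)=1+\log x$ for $x\ge1$.

**Theorem 3.** *If $J<\infty$, then for all $F\ge0$ and $1\le m\le\infty$,*
$$U_m(F)-\tfrac12c(\sigma^2J)\le\mathrm{MMI}_m^{\rm lin}(F)\le\mathrm{MMI}_m(F)\le U_m(F).$$
*The constant $\frac12c(\sigma^2J)$ cannot be lowered for any value of $\sigma^2J$.*

*Proof.* It suffices to prove the first inequality for finite $m$. Fix $a\in[0,F]$, a matrix $S$ with $\operatorname{Tr}S\le F-a$, and a direction $u$ with a score. Let $\varepsilon$ be as in Lemma 6, and put
$$r=u^TSu,\qquad\delta=\min\{a,(1-r)_+\},\qquad S'=S+\delta uu^T,\qquad r'=r+\delta,\qquad\Gamma=G_m(a-\delta).$$
If $\delta=a$, use the single layer $S'^{1/2}X$. Otherwise $r'\ge1$, and we set $z=S'u/r'$. Then $z\cdot u=1$, and $S'-r'zz^T$ is positive semidefinite by Cauchy–Schwarz. So $S'$ is realized by a linear layer of cost $\operatorname{Tr}S'$ that has $\sqrt{r'}\,z\cdot X$ as one output. Amplify this output with hidden cost $a-\delta$, which realizes $S'+(\Gamma-1)r'zz^T$.

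In both cases the total cost is at most $F$. Applying Lemma 6 to each increment gives
$$I(X;Z)\ge\mathcal I_X(S)+\frac12\log\frac{\varepsilon+\Gamma r'}{\varepsilon+r}.$$
Since $\log G_m(a)\le\delta+\log\Gamma$, it remains to show that
$$d:=\delta+\log\Gamma-\log\frac{\varepsilon+\Gamma r'}{\varepsilon+r}\le c(\varepsilon).$$

- If $r\ge1$, then $\delta=0$ and $d\le\log(1+\varepsilon/r)\le c(\varepsilon)$.
- If $r<1$ and $\delta=1-r$, then $d\le1-r+\log(\varepsilon+r)$. This is at most $\varepsilon$, and it is at most $1+\log\varepsilon$ when $\varepsilon\ge1$.
- If $\delta=a<1-r$, then $\Gamma=1$ and $d\le a-a/(\varepsilon+1)\le\varepsilon/(1+\varepsilon)\le c(\varepsilon)$.

Optimizing over $a$, $S$ and $u$ proves the inequality.

For sharpness, take a scalar Gaussian input, so that $\varepsilon=\sigma^2J=\sigma^2/\lambda$. For $F\ge1$, maximizing in (2) gives $U_\infty(F)=\frac12\big(F-1-\log\varepsilon+c(\varepsilon)\big)$. By (6), $U_\infty(F)-\mathrm{MMI}_\infty(F)\to c(\varepsilon)/2$ as $F\to\infty$. ∎

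Thus (2) gives the MMI to within $\sigma^2J/2$ nats in total, however large the network or the input dimension. Up to this error, the data enter only through their single layer curve $\mathrm{MMI}_0$.

There is also a universal threshold for weight decay. Consider maximizing $I(X;Z)-\beta\|\theta\|^2$ over all networks. If $\beta\ge\frac12$, then (3) with $b=0$ shows that a single linear layer is optimal, for every data distribution. If $\beta<\frac12$ and $J<\infty$, then Theorem 3 shows that the objective is unbounded.

### 4.4 General Case

For discrete or fractal data, $U_m$ can be much larger than the MMI. Linear networks nevertheless remain close to optimal. We will use (3) at all scales $b$ at once and amplify a random projection. The averaging over projections follows Kaufman's proof of Marstrand's theorem [13].

We need two known estimates. The first is due to Haussler and Opper [14], and the second uses the Poincaré inequality as in [15].

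**Lemma 7.** *Let $\sigma=1$, let $P$ be square integrable with law $\nu$, and let $i=\log\frac{p(Y|P)}{p(Y)}$ for $Y=P+\eta$. Then*
$$C(P)\ge-\mathbb E\log\int e^{-\|P-x\|^2/8}\,\nu(dx)\qquad\text{and}\qquad\mathbb E\operatorname{Var}(i\mid P)\le2C(P).$$

**Theorem 4.** *For every input with a finite second moment, all $F\ge0$ and $1\le m\le\infty$,*
$$\mathrm{MMI}_m(F)\le\mathrm{MMI}^{\rm lin}_m(F)+\sqrt{\mathrm{MMI}_0(F)/2}+3\log(F+2)+3 .$$

*Proof.* We may take $m$ finite. By rescaling the input and the activations, we may take $\sigma=1$. Fix a network of cost at most $F$ and hidden cost $a$. If $a\le1$, Theorem 1 suffices, so assume $a>1$.

Take $A$ and $S_b$ from Theorem 1, and let $n=\lfloor A\rfloor\le F$ and $R=F+1$. Put
$$\bar S=\sum_{b=0}^ne^{-b}S_b,\qquad|x|_*^2=x^T\bar Sx,\qquad B_b(x)=\{x':|x-x'|_*^2\le e^{-b}\}.$$
Then $\operatorname{Tr}\bar S\le R^2$. Let $\mu$ be the law of $X$, and note that $\mu(B_b(X))>0$ almost surely. Let
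$$Y=S_0^{1/2}X+\eta,\qquad i=\log\frac{p(Y|X)}{p(Y)},\qquad D(X)=\mathbb E[i\mid X].$$
Define
$$\ell_*(x)=\frac A2+D(x),\qquad\ell_b(x)=\frac{A-b}2-\log\mu(B_b(x)),\qquad\ell=\min\{\ell_*,\ell_0,\dots,\ell_n\}.$$
We compare both the given network and a linear network with $\mathbb E\,\ell(X)$.

*The given network.* Let $E=E(X)$ be an index attaining the minimum. Then $I(X;Z)\le\log(n+2)+I(X;Z\mid E)$. The matrices $S_b$ do not depend on the input law, so (3) applies conditionally on $E$. We bound its first term using the fact that mutual information is at most the mean divergence from any fixed output law.

On $\{E=*\}$, use $b=0$ and the unconditional law of $Y$. This gives $I(X;Z\mid E=*)\le\mathbb E[\ell_*\mid E=*]$.

On $\{E=b\}$, use the unconditional law of $S_b^{1/2}X+\eta$. This law dominates $\mu(B_b(x))$ times a mixture of unit Gaussians centered within distance 1 of $S_b^{1/2}x$. By convexity, the divergence of $\mathcal N(S_b^{1/2}x,\mathrm{Id})$ from it is at most $\frac12-\log\mu(B_b(x))$. Altogether,
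$$I(X;Z)\le\mathbb E\,\ell(X)+\tfrac12+\log(n+2). \tag{7}$$

*A linear network.* Draw $\xi\sim\mathcal N(0,\bar S/R^2)$. For each $\xi$, use the outputs $S_0^{1/2}X$ and one further output of cost 1 in the direction of $\xi$, amplified with hidden cost $a-1$. The total cost is at most $F$, and $G_m(a-1)\ge\tau:=e^{A-1}$. Lemmas 1 and 3 give
$$\mathcal I_X(S_0+\tau\xi\xi^T)\le\mathrm{MMI}^{\rm lin}_m(F)+\tfrac12\log\max\{1,\|\xi\|^2\}. \tag{8}$$
The last term has mean at most $\frac12$.

The left side of (8) equals $I(X;Y)+I(X;\sqrt\tau\,\xi\cdot X+\eta'\mid Y)$, where $\eta'$ is fresh noise. Apply Lemma 7 conditionally on $Y$, and average over $\xi$ with Jensen's inequality:
$$\mathbb E_\xi\,\mathcal I_X(S_0+\tau\xi\xi^T)\ge\mathbb E\,i-\mathbb E\log\int k(X-x')\,\mu(dx'\mid Y),\qquad k(x)=\Big(1+\frac{\tau|x|_*^2}{4R^2}\Big)^{-1/2}. \tag{9}$$
We have $k(x)\le\min\{1,\,2R\tau^{-1/2}/|x|_*\}$. Considering the largest $b\le n$, if any, with $x'\in B_b(x)$, we find
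$$k(x-x')\le2eR\Big[e^{-A/2}+\sum_{b=0}^ne^{-(A-b)/2}\,\mathbf 1\{x'\in B_b(x)\}\Big].$$
By Bayes' rule, $\mu(B_b(X)\mid Y)=e^{i}\mu(B_b(X))L_b$, where $L_b$ is the $\mu$-average of $p(Y|x')/p(Y|X)$ over $x'\in B_b(X)$. Note that $\mathbb E[L_b\mid X]=1$. Hence
$$\int k(X-x')\,\mu(dx'\mid Y)\le2eR\;e^{\,i-\ell(X)+(D-i)_+}\Big(1+\sum_{b=0}^nL_b\Big).$$
Jensen's inequality gives $\mathbb E\log(1+\sum_bL_b)\le\log(n+2)$. Lemma 7 gives
$$\mathbb E(D-i)_+=\tfrac12\mathbb E|D-i|\le\sqrt{\mathrm{MMI}_0(F)/2}.$$
Inserting these bounds in (8) and (9),
$$\mathbb E\,\ell(X)\le\mathrm{MMI}_m^{\rm lin}(F)+\sqrt{\mathrm{MMI}_0(F)/2}+\tfrac12+\log\big(2eR(n+2)\big).$$
Together with (7), this proves the theorem. ∎

In particular, the ratio of the nonlinear to the linear MMI tends to 1 whenever $\mathrm{MMI}_m(F)/\log(F+2)\to\infty$. This holds uniformly in the data, the dimension, the noise level and the number of units.

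## 5 Networks with a Narrow Representation

Foggo and Yu identify width as the main bottleneck on the MMI. Let $\mathrm{MMI}_{m,N}(F)$ be the supremum when $W$ has $N$ rows. If $N$ is at least the number of active components at a maximizer of (4), then Theorem 2 still gives the exact value. For smaller $N$ we determine it up to an error of order $\sigma^2$.

The proof runs forward through the network, using the Gaussian test channel of rate-distortion theory. A *description* of $X$ is any randomized function of $X$.

**Lemma 8.** *Let $V$ be a function of $X$, and let $O$ be a description with $\mathbb E\operatorname{Cov}(V\mid O)\preceq H$. Let $z$ be a unit eigenvector of $H$ with eigenvalue $\kappa>\lambda>0$. There is a description $O'$ with*
$$I(X;O')\le I(X;O)+\tfrac12\log(\kappa/\lambda),\qquad\mathbb E\operatorname{Cov}(V\mid O')\preceq H-(\kappa-\lambda)zz^T .$$

**Theorem 5.** *Take the assumptions of Theorem 2, and let $N\le N_0$ and $F\ge N$. Then*
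$$\mathrm{MMI}_{m,N}(F)=\frac12\sum_{i=1}^N\log\frac{\lambda_i}{\sigma^2}+\frac{N+m}2\log\frac{F+m}{N+m}+\Delta,\qquad0\le\Delta\le\frac{N\sigma^2}{2\lambda_N}.$$
*For $m=\infty$, the middle term is $(F-N)/2$.*

*Proof.* It suffices to treat finite $m$. For the lower bound, let $x=(F+m)/(N+m)\ge1$. Read each of the first $N$ principal components at cost $x$, and amplify the first with hidden cost $m(x-1)$. The total cost is $F$, and the bound follows from $\log(1+t)\ge\log t$.

For the upper bound, we construct descriptions $O_j$ with $\mathbb E\operatorname{Cov}(V_j\mid O_j)\preceq\lambda_N\mathrm{Id}$. Applying Lemma 8 to each eigenvalue above $\lambda_N$ gives $O_0$ with $I(X;O_0)\le\frac12\sum_{i\le N}\log(\lambda_i/\lambda_N)$.

Given $O_{j-1}$, let $H=\mathbb E\operatorname{Cov}(V_j\mid O_{j-1})$. Applying Definition 1 to two conditionally independent copies of $V_{j-1}$ gives $z^THz\le\lambda_N\operatorname{Tr}Q_z$. So the largest eigenvalue of $H$ is at most $\gamma_j\lambda_N$. By the min-max principle on $q^\perp$, all the others are at most $\lambda_N$. At most one use of Lemma 8 therefore produces $O_j$, adding at most $\frac12\log\gamma_j$ nats.

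Now drop $\phi$. The maximum entropy bound gives $I(X;Z\mid O_m)\le\frac N2\log\big(1+\lambda_N\|W\|^2/(N\sigma^2)\big)$. Adding $I(X;O_m)$,
$$I(X;Z)\le\frac12\sum_{i\le N}\log\frac{\lambda_i}{\sigma^2}+\frac12\sum_j\log\gamma_j+\frac N2\log\Big(\frac{\|W\|^2}N+\frac{\sigma^2}{\lambda_N}\Big).$$
By AM–GM, the last two terms sum to at most
$$\frac{N+m}2\log\frac{F+m+N\sigma^2/\lambda_N}{N+m}.$$
Since $F\ge N$, the bound on $\Delta$ follows. ∎

The output width decides how many principal components count and how fast the MMI grows as the noise vanishes. Hidden units add a term that depends on neither the data nor the noise.

## 6 Residual and Layered Networks

A residual network applies blocks $x\mapsto x+\sum_iv_i\,g_i(w_i\cdot x)$ to the input, and then an output layer as before. The identity connections are free, and neuron $i$ costs $\|w_i\|^2+\|v_i\|^2$.

**Theorem 6.** *For residual networks of arbitrary depth with $m$ hidden neurons in total, the MMI is at most $U_{2m}(F)$ for every input. Theorems 2 and 5 hold for these networks with $2m$ in place of $m$ in their formulas.*

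*Proof.* Compute a block by first appending its neurons $h_i=g_i(w_i\cdot x)$ to the state. Then add them to $x$ one at a time, by maps $T(x,h,h')=(x+hv,h')$, where $h'$ lists the neurons not yet added. Such a map is linear, and for $z=(z_1,z_2)$ we have $\|T^Tz\|^2=\|z\|^2+(v\cdot z_1)^2$. It is therefore a step of gain $1+\|v\|^2$, with $q=(v,0)$.

The network thus consists of $2m$ steps for which $\sum_j(\gamma_j-1)$ is the hidden cost. The upper bounds in Theorems 1, 2 and 5 used nothing else.

For the lower bounds, let $z$ be the first principal direction. Use $m$ linear blocks of one neuron each, with $w=v=\sqrt{a/(2m)}\,z$. At cost $a$, they multiply $z\cdot x$ by $G_{2m}(a)^{1/2}$ and fix the other principal components. ∎

Finally, a layered network has no skip connections: $P_0=X$, $P_l=\phi_l(W_lP_{l-1})$ and $Z=P_L+\sigma\eta$, with each $\phi_l$ 1-Lipschitz. Let $\mathrm{MMI}^{\rm lay}(F)$ be the supremum over all depths and widths with $\sum_l\|W_l\|^2\le F$.

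**Theorem 7.** *Fix $\sigma$ and an input with $J<\infty$. As $F\to\infty$,*
$$\mathrm{MMI}^{\rm lay}(F)=\frac F{2e}+O(1),\qquad\mathrm{MMI}_\infty(F)=\frac F2+O(1).$$

*Proof.* Let $t_i$ be the eigenvalues of $W_l^TW_l$. Raise those below 1 to 1 using Lemma 1, and lower the others to 1 using Lemma 3. Since $\log t\le t/e$,
$$C(P_l)\le C(P_{l-1})+\frac12\sum_{t_i>1}\log t_i\le C(P_{l-1})+\frac{\|W_l\|^2}{2e}.$$
Thus $\mathrm{MMI}^{\rm lay}(F)\le C(X)+F/(2e)$. Conversely, pass $u\cdot X$ through $\lfloor F/e\rfloor$ scalar layers of weight $\sqrt e$, where $u$ has a score. By Lemma 6 this yields at least $\frac12\log(1+e^{\lfloor F/e\rfloor}/\varepsilon)$ nats.

The layered upper bound applies to $\mathrm{MMI}_0$, so $F/2\le U_\infty(F)\le C(X)+F/2$. Theorem 3 completes the proof. ∎

## 7 Conclusion

Under a total weight budget, the MMI over all feedforward wirings is governed by one linear layer and one scalar amplifier. This description is exact for Gaussian data. It holds up to a sharp constant when the data have finite Fisher information in some direction, and up to the error of Theorem 4 in general. At large budgets, skip connections multiply the information per unit of squared weight norm by $e$.

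Several questions remain. For a prescribed sparse wiring, our formulas are in general only upper bounds. We have not found the exact value of $\Delta$ in Theorem 5, or the best error term in Theorem 4. Shared weights are charged once per use in our model, and normalization and attention layers fall outside it.

## References

[1] B. Foggo and N. Yu. On the maximum mutual information capacity of neural architectures. arXiv:2006.06037, 2020.

[2] R. Linsker. Self-organization in a perceptual network. *Computer*, 1988.

[3] M. Gabrié et al. Entropy and mutual information in models of deep neural networks. *NeurIPS*, 2018.

[4] Z. Goldfeld et al. Estimating information flow in deep neural networks. *ICML*, 2019.

[5] C. Zhu, R. Zhao and Z. Lu. Neural spectral capacity: measuring and designing architectures from network specification alone. arXiv:2609.23087, 2026.

[6] A. Achille and S. Soatto. Emergence of invariance and disentanglement in deep representations. *JMLR*, 2018.

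[7] Z. Dai, M. Karzand and N. Srebro. Representation costs of linear neural networks: analysis and design. *NeurIPS*, 2021.

[8] E. Boix-Adserà. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149, 2025.

[9] G. Aishwarya and D. Li. The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664, 2024.

[10] B. Foggo, N. Yu, J. Shi and Y. Gao. Information losses in neural classifiers from sampling. *IEEE Trans. Neural Netw. Learn. Syst.*, 2020.

[11] B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

[12] M. Fazlyab et al. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.

[13] R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 1968.

[14] D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 1997.

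[15] Y. Polyanskiy and S. Verdú. Empirical distribution of good channel codes with nonvanishing error probability. *IEEE Trans. Inf. Theory*, 2014.

[16] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

## Appendix: Proofs of Lemmas

We use the I-MMSE identity [16]. For square-integrable $P$,
$$I(P;\sqrt t\,P+\eta)=\frac12\int_0^t\mathbb E\big\|P-\mathbb E[P\mid\sqrt s\,P+\eta]\big\|^2\,ds,$$
and the integrand is nonincreasing in $s$.

**Proof of Lemma 1.** The map $f_2(v)\mapsto f_1(v)$ is well defined and 1-Lipschitz on the range of $f_2$. Pad with zeros so that the dimensions agree, and extend the map by Kirszbraun's theorem. Apply [9, Theorem 1.7] and subtract $h(\sigma\eta)$. ∎

**Proof of Lemma 2.** Write $z=(u,t)$, where $t$ is the last coordinate. Let $\alpha=\|u\|$, $\alpha'=|t|\,\|W\|$ and $d=v-v'$. By Cauchy–Schwarz,
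$$\big(z\cdot(T(v)-T(v'))\big)^2\le\big(|u\cdot d|+|t|\,\|Wd\|\big)^2\le d^TQ_zd,\qquad Q_z=(\alpha+\alpha')\Big(\frac{uu^T}\alpha+\frac{t^2W^TW}{\alpha'}\Big),$$
where a term with zero denominator is omitted. We have
$$\operatorname{Tr}Q_z=(\alpha+\alpha')^2\le(1+\|W\|^2)\|z\|^2.$$
If $t=0$, the trace is $\|z\|^2$. So we may take $q$ to be the last basis vector. ∎

**Proof of Lemma 3.** By Lemma 1, $C(P,\sqrt s\,y)=C(P,\sqrt r\,y,\sqrt{s-r}\,y)$. Let $O$ be the noisy observation of $(P,\sqrt r\,y)$. By the chain rule and the maximum entropy bound, the difference in question is
$$I\big(y;\sqrt{s-r}\,y+\sigma\eta\mid O\big)\le\frac12\log\Big(1+\frac{s-r}{\sigma^2}\,\mathbb E\operatorname{Var}(y\mid O)\Big).$$
Linear estimation from the last coordinate of $O$ gives $\mathbb E\operatorname{Var}(y\mid O)\le v\sigma^2/(\sigma^2+rv)$. Substituting proves the claim. ∎

**Proof of Lemma 4.** Write $S'=M^TM$. After multiplying $M$ on the left by an orthogonal matrix, we may assume that $Mq$ is a multiple of the last basis vector. Then all rows $z_i$ of $M$ but the last are orthogonal to $q$. Write the last row as $\sqrt s\,z$ with $\|z\|=1$, and set
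$$S(r)=\sum_iQ_{z_i}+rQ_z .$$
Its trace is at most $\operatorname{Tr}S'-s+\gamma r$.

Let $V'$ be an independent copy of $V$. For any unit vector $w$,
$$\operatorname{Var}(w\cdot T(V))=\tfrac12\mathbb E\big(w\cdot(T(V)-T(V'))\big)^2\le\operatorname{Tr}(Q_w\operatorname{Cov}V)\le\gamma\Lambda .$$
This is the covariance bound.

Put $P=(z_i\cdot T(V))_i$ and $y=z\cdot T(V)$. Then $\mathcal I_{T(V)}(S')=C(P,\sqrt s\,y)$, and Lemma 1 gives $C(P,\sqrt r\,y)\le\mathcal I_V(S(r))$. Lemma 3 with $v=\gamma\Lambda$ completes the proof. ∎

**Proof of Lemma 5.** Let $t=a/m$ and $p_0=z$. Let unit $j$ compute $\sqrt t\,p_{j-1}\cdot V_{j-1}$, and put $p_j=(p_{j-1},\sqrt t)/\sqrt{1+t}$. Each $p_j$ is a unit vector, so each unit costs $t$. Also $p_j\cdot V_j=\sqrt{1+t}\;p_{j-1}\cdot V_{j-1}$. The output $\sqrt s\,p_m\cdot V_m$ is as required. ∎

**Proof of Lemma 6.** Let $y=z\cdot X$. We first derive the van Trees inequality in the form we need. Let $Y=MX+\sigma\eta$ and $\zeta=(Mu)\cdot\eta/\sigma$, and let $\hat y(Y)$ be a bounded estimator. The function $f(x)=z\cdot x-\mathbb E[\hat y\mid X=x]$ is smooth and Lipschitz, with $\partial_uf(x)=1-\mathbb E[\hat y\zeta\mid X=x]$. The definition of the score then gives
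$$\mathbb E\big[(y-\hat y)(\rho_u+\zeta)\big]=-1 .$$
By Cauchy–Schwarz and the density of bounded estimators in $L^2$,
$$\mathbb E\operatorname{Var}(y\mid Y)\ge\frac{\sigma^2}{\varepsilon+\|Mu\|^2}.$$
Use this with $M^TM=S+szz^T$ for $0\le s\le t$. The I-MMSE identity, applied conditionally on the noisy observation of $S^{1/2}X$, gives
$$\mathcal I_X(S+tzz^T)-\mathcal I_X(S)\ge\frac12\int_0^t\frac{ds}{\varepsilon+u^TSu+s},$$
which is the claim. ∎

**Proof of Lemma 7.** Let $p_x$ be the unit Gaussian density centered at $x$. Put $w=\int\sqrt{p_x}\,\nu(dx)$ and
$$k(x)=\int\sqrt{p_x(y)}\,w(y)\,dy=\int e^{-\|x-x'\|^2/8}\,\nu(dx').$$
The random variables
$$\frac{w(Y)}{k(P)\sqrt{p_P(Y)}}\qquad\text{and}\qquad\frac{p(Y)}{w(Y)\sqrt{p_P(Y)}}$$
both have mean 1, so their logarithms have nonpositive means. Adding these gives $-C(P)-\mathbb E\log k(P)\le0$, which is the first claim.

For fixed $P$, the gradient of $i$ with respect to $\eta$ is $-\eta-\nabla\log p(Y)=P-\mathbb E[P\mid Y]$. The Gaussian Poincaré inequality gives $\mathbb E\operatorname{Var}(i\mid P)\le\mathbb E\|P-\mathbb E[P\mid Y]\|^2$. By the I-MMSE identity, this is at most $2C(P)$. ∎

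**Proof of Lemma 8.** Let $d=V-\mathbb E[V\mid O]$. Let $y=z\cdot d+\zeta$, where $\zeta$ is independent Gaussian noise of variance $\nu=\kappa\lambda/(\kappa-\lambda)$, and put $O'=(O,y)$. Then
$$I(X;y\mid O)\le\tfrac12\log(1+\kappa/\nu)=\tfrac12\log(\kappa/\lambda).$$
Let $\alpha=1-\lambda/\kappa$. The error covariance of the estimator $\mathbb E[V\mid O]+\alpha yz$ is at most
$$(\mathrm{Id}-\alpha zz^T)H(\mathrm{Id}-\alpha zz^T)+\alpha^2\nu\,zz^T=H-(\kappa-\lambda)zz^T .$$
The conditional mean given $O'$ has no larger error covariance. ∎
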